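# A one-step recursion for the overlaps of random energy models with fluctuating block sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derrida and Mottishaw computed the low temperature overlaps of a Poisson random energy model whose density of levels is a finite sum of exponentials. Their formulas are those of one step replica symmetry breaking, averaged over a fluctuating block size. We give a shorter proof. Removing one level from the sample leaves a single beta integral, and this yields a recursion which determines the overlaps of any number of groups of replicas. No generating function is needed, and nothing about the law of the partition function is used beyond the finiteness of some moments. The same argument gives their formulas for integer energies and for two temperatures in the frozen phase. It also gives their formulas for an arbitrary density, provided the moments appearing in them are finite.

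**Keywords.** Disordered systems, Random energy model, Replica symmetry breaking, Poisson processes.

## 1. Introduction

Since the work of Edwards and Anderson [1], spin glass order has been described through the overlaps between copies, or replicas, of one sample. In Parisi's theory [2] the $n$ replicas are grouped into blocks of a common size $\mu$, and this number fixes the sample to sample fluctuations of the overlaps [3]. The random energy model (REM) [4] allows these predictions to be checked directly [5], because its lowest levels form a Poisson process [6].

For a sample with energy levels $E_a$, write $x_a=e^{-\beta E_a}$ and

$$
Z=Z(\beta)=\sum_a x_a,\qquad
Y_{k_1,\dots,k_p}=\frac{1}{Z^{k_1+\dots+k_p}}\sum_{a_1,\dots,a_p\ \text{distinct}}x_{a_1}^{k_1}\cdots x_{a_p}^{k_p},
\tag{1}
$$

where the $k_r$ are positive integers. Thus $Y_{k_1,\dots,k_p}$ is the probability that $p$ groups of replicas, of sizes $k_1,\dots,k_p$, occupy $p$ different levels, one level per group. When the levels are Poisson with density $Ae^{\beta_cE}$ and $\beta>\beta_c$, one has for $n\le 0$

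$$
\frac{\langle Y_kZ^n\rangle}{\langle Z^n\rangle}=\frac{(1-\mu)_{k-1}}{(1-n)_{k-1}},\qquad \mu=\frac{\beta_c}{\beta}.
\tag{2}
$$

Here $\langle\cdot\rangle$ is the average over samples and $(z)_r=\Gamma(z+r)/\Gamma(z)$. Read for integer $n$ and $\mu$, the right side is the probability that $k$ different replicas fall in the same block.

Derrida and Mottishaw [7] found that, for a sum of exponentials, $\mu$ must be averaged over several values. Their main result is recalled in (4–7) below. They also used it to revisit, in terms of complex block sizes, their work on finite size corrections [8], two temperatures [9] and discrete energies [10].

Our aim is to give a shorter proof of these formulas. We single out one level and measure its Boltzmann weight in units of the partition function of the other levels. Each exponential in the density then contributes one beta integral and replaces $n$ by $n-\mu$.

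Section 2 states the result and describes the earlier derivations. Section 3 proves the two elementary identities that we need, and section 4.1 deduces (4–7) from them. **The proof of the main result ends there.** The rest of section 4 interprets the weights and treats complex exponents and integer energies. Section 5 deals with two temperatures, and section 6 with an arbitrary density, including the Gaussian REM at finite size.

## 2. Known results on the Poisson REM

In a Poisson REM the levels are the points of a Poisson process of locally finite intensity $\rho(E)\,dE$. The intensity may have atoms, and levels of equal energy then count as different levels.

### 2.1 The formulas of Derrida and Mottishaw

Let the density be a finite sum

$$
\rho(E)=\sum_iA_i\,e^{\beta_iE},\qquad A_i>0,\quad 0<\beta_i<\beta,
\tag{3}
$$

and put $\mu_i=\beta_i/\beta$ and $B_i=A_i/\beta$. The result to be proved is the following. *For every real $n<\min_i\mu_i$ and all integers $k,k'\ge1$,*

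$$
\frac{\langle Y_kZ^n\rangle}{\langle Z^n\rangle}=\sum_iW_i\,\frac{(1-\mu_i)_{k-1}}{(1-n)_{k-1}},
\tag{4}
$$

$$
\frac{\langle Y_{k,k'}Z^n\rangle}{\langle Z^n\rangle}=\sum_{i,j}W_{i,j}\,(\mu_i-n)\,\frac{(1-\mu_i)_{k-1}\,(1-\mu_j)_{k'-1}}{(1-n)_{k+k'-1}},
\tag{5}
$$

*where the weights*

$$
W_i=B_i\,\frac{\Gamma(1-\mu_i)\,\Gamma(\mu_i-n)}{\Gamma(1-n)}\,\frac{\langle Z^{n-\mu_i}\rangle}{\langle Z^n\rangle},
\tag{6}
$$

$$
W_{i,j}=B_iB_j\,\frac{\Gamma(1-\mu_i)\,\Gamma(1-\mu_j)\,\Gamma(\mu_i+\mu_j-n)}{(\mu_i-n)\,\Gamma(1-n)}\,\frac{\langle Z^{n-\mu_i-\mu_j}\rangle}{\langle Z^n\rangle}
\tag{7}
$$

*satisfy $\sum_iW_i=\sum_{i,j}W_{i,j}=1$.*

These are equations (42) and (45–49) of [7], where they are derived for $n<0$. The range stated here also contains the physical value $n=0$.

### 2.2 Earlier derivations

The derivation in [7] first computes the generating function $\langle e^{-tZ}\rangle$, together with its versions with one and two marked levels. Negative powers of $Z$ are then written as integrals over $t$. The integrals over the energies are evaluated, an integration by parts supplies the normalization, and the integrals over $t$ are finally converted back into moments of $Z$. Of these steps we keep only the marking of one level and the integral over its energy.

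The closest work in probability is that of Perman, Pitman and Yor [11], who used Palm's formula to remove points from a Poisson process one at a time. For a single exponential, the beta law of a Gibbs weight and the shift $n\to n-\mu$ are due to them. Pitman [12, section 5.3] derives this beta law from the density of $Z$. He also writes $\langle Y_{k_1,\dots,k_p}\rangle$, for a general $\rho$, as a $(p+1)$-fold integral [12, Corollary 6], from which the case $n=0$ of (4, 5) could be extracted by a Dirichlet integral.

The idea of removing a level and the two identities of section 3 are therefore classical. Our contribution is to observe that, if $n$ is left free, they close into a recursion for any sum of exponentials. This makes the density of $Z$, its Laplace transform and the formulas with several marked levels all unnecessary.

## 3. Removing one level

### 3.1 An arbitrary density

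Let $\mathcal E$ be the collection of levels. A superscript $(a)$ indicates that level $a$ has been deleted. Mecke's formula [13] states that, for measurable $F\ge0$,

$$
\Big\langle\sum_aF\big(E_a,\mathcal E^{(a)}\big)\Big\rangle=\int\rho(E)\,dE\;\big\langle F(E,\mathcal E)\big\rangle .
\tag{8}
$$

It extends by linearity to complex $F$ when the right side converges absolutely.

*Proof:* Take an interval $I=[j,j+1)$ of intensity $\lambda>0$, and fix the levels outside $I$. With probability $\pi_M=e^{-\lambda}\lambda^M/M!$, the interval contains $M$ independent levels of law $\rho/\lambda$. Their $M$ terms in the sum have the same mean, and in each term $E_a$ is independent of the other $M-1$ levels. Since $M\pi_M=\lambda\pi_{M-1}$, summing over $M$ gives (8) with $E_a$ and $E$ restricted to $I$. Now sum over $j$. ∎

Suppose that $0<Z<\infty$ almost surely. Let $\mathbf l$ be a list of positive integers with sum $L$. The empty list is allowed, with $Y_\emptyset=1$ and $L=0$. By the definition (1),

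$$
Y_{k,\mathbf l}\,Z^n=\sum_a x_a^k\,\big(x_a+Z^{(a)}\big)^{n-L-k}\,\big(Y_{\mathbf l}Z^L\big)^{(a)} .
$$

Hence (8) gives, with $x=e^{-\beta E}$,

$$
\langle Y_{k,\mathbf l}\,Z^n\rangle=\Big\langle Y_{\mathbf l}\,Z^L\int\rho(E)\,dE\;x^k(x+Z)^{n-L-k}\Big\rangle .
\tag{9}
$$

### 3.2 The contribution of one exponential

For any number $Z>0$ and for $\operatorname{Re}n<\operatorname{Re}\mu<k$,

$$
\int\beta\,dE\;e^{\mu\beta E}\,x^k(x+Z)^{n-k}=C_k(n,\mu)\,Z^{n-\mu},
\qquad
C_k(n,\mu)=\frac{\Gamma(k-\mu)\,\Gamma(\mu-n)}{\Gamma(k-n)} .
\tag{10}
$$

*Proof:* The substitution $x=Zu$ turns the left side into $Z^{n-\mu}\int_0^\infty u^{k-\mu-1}(1+u)^{n-k}\,du$, which is Euler's beta integral. ∎

## 4. Sums of exponentials

### 4.1 The recursion and the overlaps

Take the density (3), and define

$$
G_{\mathbf l}(n)=\Gamma(L-n)\,\langle Y_{\mathbf l}\,Z^n\rangle .
\tag{11}
$$

Then, for $n<\min_i\mu_i$,

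$$
\boxed{\;G_{k,\mathbf l}(n)=\sum_iB_i\,\Gamma(k-\mu_i)\;G_{\mathbf l}(n-\mu_i)\;}
\tag{12}
$$

*Proof:* Insert (3) in (9), and apply (10) to each exponential with $n-L$ in place of $n$. This gives

$$
\langle Y_{k,\mathbf l}\,Z^n\rangle=\sum_iB_i\,\frac{\Gamma(k-\mu_i)\,\Gamma(L-n+\mu_i)}{\Gamma(k+L-n)}\,\langle Y_{\mathbf l}\,Z^{n-\mu_i}\rangle ,
$$

which is (12). All the integrands are positive, so every exchange of sums and integrals is allowed. ∎

Applying (12) $p$ times gives

$$
G_{k_1,\dots,k_p}(n)=\sum_{i_1,\dots,i_p}\Gamma(\mu_{i_1}+\dots+\mu_{i_p}-n)\,\big\langle Z^{\,n-\mu_{i_1}-\dots-\mu_{i_p}}\big\rangle\prod_{r=1}^pB_{i_r}\Gamma(k_r-\mu_{i_r}) .
\tag{13}
$$

After division by $\Gamma(k_1+\dots+k_p-n)\langle Z^n\rangle$, the cases $p=1$ and $p=2$ are exactly (4) and (5), with the weights (6) and (7). Since $Y_1=1$, the case $k=1$ of (4) reads $\sum_iW_i=1$. Displaying the dependence on $n$, one also sees from (6, 7) that

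$$
W_{i,j}(n)=W_i(n)\,W_j(n-\mu_i),
\tag{14}
$$

so the $W_{i,j}$ sum to $1$ as well.

It remains to check that the averages are finite. As $0\le Y_{\mathbf l}\le1$, it is enough to show that $\langle Z^s\rangle<\infty$ for $s<\min_i\mu_i$. This will also show that $0<Z<\infty$ almost surely.

- For $s<0$, one has $Z^s\le e^{|s|\beta E_{\min}}$. This has a finite mean, because $\mathrm{Pro}(E_{\min}>E)=\exp(-\int_{-\infty}^E\rho)$ decays doubly exponentially.
- For $0<s<\min_i\mu_i$, treating the weights below and above $1$ separately gives
$$
Z^s\le1+\sum_a\min(x_a,x_a^s).
\tag{15}
$$
The mean of the right side is $1+\int\rho(E)\min(x,x^s)\,dE$, which is finite because $s<\mu_i<1$.

This completes the proof of (4–7). ∎

### 4.2 The meaning of the weights

In the language of the Parisi matrix, (14) says that a first block takes the size $\mu_i$ with probability $W_i(n)$. The next block is then chosen by the same rule among the remaining $n-\mu_i$ replicas. This accounts for the correlation between block sizes noticed in [7].

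*Remark:* The $W_i$ are also probabilities in the ordinary sense. Regard the levels as a union of independent Poisson processes, one for each term of (3), and let $w_a=x_a/Z$. Apply (8) to the $i$-th process with the others fixed, and substitute $w=x/(x+Z)$. For any measurable $g\ge0$ this gives

$$
\Big\langle Z^n\sum_{a\text{ of type }i}w_a\,g(w_a)\Big\rangle=B_i\,\langle Z^{n-\mu_i}\rangle\int_0^1g(w)\,w^{-\mu_i}(1-w)^{\mu_i-n-1}\,dw .
$$

So, when samples are weighted by $Z^n$, a replica occupies a level of type $i$ with probability $W_i$. Given its type, the Gibbs weight of that level has the law $\mathrm{Beta}(1-\mu_i,\mu_i-n)$.

### 4.3 Complex exponents

Let $\rho\ge0$ be a sum or an integral of exponentials with complex $A_i$ and $\beta_i$. Assume that $\sum_i|A_i|<\infty$, that the $\operatorname{Re}\mu_i$ lie in a compact subinterval of $(0,1)$, and that the negative moments of $Z$ are finite. Then (12) and (13) hold for complex $n$ with $\operatorname{Re}n<\inf_i\operatorname{Re}\mu_i$. For real $n$ in this range they give (4–7) as before.

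*Proof:* The bound (15) still controls the positive moments of order less than $\inf_i\operatorname{Re}\mu_i$. In the proof of (12), taking the modulus of each term replaces $A_i,\mu_i,n$ by $|A_i|,\operatorname{Re}\mu_i,\operatorname{Re}n$. The resulting sum is finite, so Fubini's theorem applies. ∎

### 4.4 Integer energies

Let $\rho(E)=A\sum_{j\in\mathbb Z}e^{\beta_cj}\,\delta(E-j)$, with $A>0$ and $0<\beta_c<\beta$. Then (12) and (13) hold for $\operatorname{Re}n<\beta_c/\beta$, and (4–7) hold for real $n<\beta_c/\beta$. The sums now run over $q\in\mathbb Z$, with

$$
\mu_q=\frac{\beta_c+2\pi\mathrm iq}{\beta},\qquad B_q=\frac A\beta .
\tag{16}
$$

*Proof:* The two moment bounds of section 4.1 are unchanged. The function $E\mapsto e^{\beta_cE}x^k(x+Z)^{n-k}$ is continuous and decays exponentially at both ends. Its Fourier transform is given by (10), and decays exponentially by Stirling's formula. Poisson summation therefore applies:

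$$
\int\rho(E)\,dE\;x^k(x+Z)^{n-k}=\frac A\beta\sum_{q\in\mathbb Z}C_k(n,\mu_q)\,Z^{n-\mu_q}.
$$

Insert this in (9), with $n-L$ in place of $n$. The sum can be exchanged with the average, because the coefficients are absolutely summable and $|Z^{n-\mu_q}|$ does not depend on $q$. ∎

(The prefactor printed as $A/\mu_p$ in equation (61) of [7] should be $A/\beta$, in agreement with equations (40) and (46) there.)

## 5. Two temperatures

We now need (10) in both directions. Take real $n<m<k$ and $\mu=m+\mathrm iy$. As a function of $y$, the left side of (10) is the Fourier transform of a continuous integrable function of $\beta E$. The right side decays exponentially in $y$. Fourier inversion gives Barnes' form of the binomial theorem [14]:

$$
x^k(x+Z)^{n-k}=\int\frac{dy}{2\pi}\,C_k(n,\mu)\,x^\mu Z^{n-\mu}.
\tag{17}
$$

Let $\rho(E)=Ae^{\beta_cE}$ and $\beta,\beta'>\beta_c>0$. Write $Z'=Z(\beta')$ and $x'=e^{-\beta'E}$. For integers $k,k'\ge0$, not both zero, the probability that $k$ replicas at $\beta$ and $k'$ replicas at $\beta'$ share one level is

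$$
U_{k,k'}=\frac{Z(k\beta+k'\beta')}{Z^k\,Z'^{k'}} .
$$

Let $n,n'<0$. Put $\mu=m+\mathrm iy$, define $\mu'$ by $\beta\mu+\beta'\mu'=\beta_c$, and choose $m$ so that $n<m<k$ and $n'<\operatorname{Re}\mu'<k'$. Then

$$
\langle U_{k,k'}Z^nZ'^{n'}\rangle=\frac A{\beta'}\int\frac{dy}{2\pi}\,C_k(n,\mu)\,C_{k'}(n',\mu')\,\big\langle Z^{n-\mu}Z'^{\,n'-\mu'}\big\rangle .
\tag{18}
$$

*Proof:* By (8), the left side equals

$$
A\,\Big\langle\int dE\;e^{\beta_cE}\;x^k(x+Z)^{n-k}\;x'^{k'}(x'+Z')^{n'-k'}\Big\rangle .
$$

Replace $x^k(x+Z)^{n-k}$ by (17). Since $e^{\beta_cE}x^\mu=e^{\mu'\beta'E}$, the integral over $E$ is then (10) at inverse temperature $\beta'$. Fubini's theorem applies because $\int|C_k(n,\mu)|\,dy<\infty$, and because products of negative powers of $Z$ and $Z'$ have finite means by the Cauchy–Schwarz inequality. ∎

Any $m$ with $\beta_c/\beta<m<\min\big(1,(\beta_c-\beta'n')/\beta\big)$ is allowed for all $k\ge1$ and $k'\ge0$. For such $m$, dividing (18) by $\langle Z^nZ'^{n'}\rangle$ gives the result of section 5 of [7]:

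$$
\frac{\langle U_{k,k'}Z^nZ'^{n'}\rangle}{\langle Z^nZ'^{n'}\rangle}=\int dy\;W(y)\,\frac{(1-\mu)_{k-1}}{(1-n)_{k-1}}\,\frac{(-\mu')_{k'}}{(-n')_{k'}},
\tag{19}
$$

$$
W(y)=\frac A{2\pi\beta'}\,C_1(n,\mu)\,C_0(n',\mu')\,\frac{\langle Z^{n-\mu}Z'^{\,n'-\mu'}\rangle}{\langle Z^nZ'^{n'}\rangle}.
$$

The normalization $\int W\,dy=1$ is the identity $U_{1,0}=1$.

*Remark:* This confirms two expectations expressed in [7]. First, the polynomials $(1-\mu)_{k-1}$ span all polynomials in $\mu$. So (19) with $k'=0$ shows that the moments of $\mu$, and hence those of $\mu'$, do not depend on $m$. Second, (18) is symmetric in the two temperatures, because $|d\mu|/\beta'=|d\mu'|/\beta$. The asymmetry of $W$ comes only from normalizing with $U_{1,0}$ rather than $U_{0,1}$.

## 6. An arbitrary density

Here we assume that $0<Z<\infty$ almost surely. We use (9) with the empty list, and the fact that $\int\rho(E)\,x^\mu\,dE=\langle Z(\mu\beta)\rangle$.

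### 6.1 Integer $n$

For integers $n\ge k\ge1$, expanding $(x+Z)^{n-k}$ in (9) gives an identity between sums of positive terms:

$$
\langle Y_kZ^n\rangle=\sum_{\mu=k}^n\binom{n-k}{\mu-k}\,\langle Z(\mu\beta)\rangle\,\langle Z^{n-\mu}\rangle .
\tag{20}
$$

### 6.2 Non-integer $n$

Let $n<m<k$, and suppose that $\langle Z(m\beta)\rangle$ and $\langle Z^{n-m}\rangle$ are finite. Inserting (17) in (9) gives, with $\mu=m+\mathrm iy$,

$$
\langle Y_kZ^n\rangle=\int\frac{dy}{2\pi}\,C_k(n,\mu)\,\langle Z(\mu\beta)\rangle\,\langle Z^{n-\mu}\rangle .
\tag{21}
$$

The two finiteness assumptions justify Fubini's theorem. Equations (20) and (21) are the overlap formulas of section 6 of [7]. Their cases $k=1$ are the recursions for $\langle Z^n\rangle$ given there.

### 6.3 The Gaussian REM at finite size

The original REM has $M=2^N$ independent levels of density $P(E)=(\pi N)^{-1/2}e^{-E^2/N}$, and $\beta_c=2\sqrt{\log2}$. No Poisson approximation is needed to treat it. By symmetry, (8) holds with $\rho=MP$, provided the average on the right is taken over a sample of $M-1$ levels. All real moments of $Z$ are finite. So for $n<m<1$ and $\mu=m+\mathrm iy$, the proof of (21) gives

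$$
\frac{\langle Y_kZ^n\rangle_M}{\langle Z^n\rangle_M}=\int dy\;W(y)\,\frac{(1-\mu)_{k-1}}{(1-n)_{k-1}},
\qquad
W(y)=\frac{C_1(n,\mu)}{2\pi}\,2^Ne^{N\beta^2\mu^2/4}\,\frac{\langle Z^{n-\mu}\rangle_{M-1}}{\langle Z^n\rangle_M},
\tag{22}
$$

where the subscript is the number of levels. As in section 5, $W$ is normalized and the moments of $\mu$ do not depend on $m$. For fixed $\beta>\beta_c$ and $n\le0$, the Appendix shows that, as $N\to\infty$,

$$
\int W\mu^2\,dy-\Big(\int W\mu\,dy\Big)^2=-\frac2{N\beta^2}+O(N^{-3/2}).
\tag{23}
$$

This is the negative variance of the block size found in [7, 8].

## 7. Conclusion

For a sum of exponentials, all the average overlaps follow from the recursion (12). Its proof consists of removing one level and rescaling the weight of that level. In the other cases the removal step is the same, and only the treatment of the factor $x^k(x+Z)^{n-k}$ changes. It is summed by Poisson's formula for integer energies, and expanded by the binomial theorem or by Barnes' formula for an arbitrary density. For two temperatures, one factor is expanded and the other is integrated.

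The argument relies on the independence of the removed level from the rest of the sample. It therefore leaves open the question, raised in [7], of whether block sizes also fluctuate in models with correlated energies.

## Appendix: The variance of the block size

A common shift of the energies leaves $W$ in (22) unchanged. For large $N$, take as origin the negative energy at which $\rho=MP$ equals $1$. Then $\rho(E)=e^{m\beta E-E^2/N}$ for a number $m=m_N$ which tends to $\beta_c/\beta$. On the line $\operatorname{Re}\mu=m$ one has $\int\rho(E)\,x^\mu\,dE=\sqrt{\pi N}\,e^{-N\beta^2y^2/4}$, so

$$
W(y)\propto e^{-y^2/2\sigma^2}\,h(y),\qquad \sigma^2=\frac2{N\beta^2},\qquad h(y)=C_1(n,m+\mathrm iy)\,\langle Z^{n-m-\mathrm iy}\rangle_{M-1}.
$$

We need two bounds, uniform for large $N$. All averages below are over $M-1$ levels.

*The moment $\langle Z^{n-m}\rangle$ is bounded below.* Take $s=\beta_c/(2\beta)$. By (15) and $\rho(E)\le e^{m\beta E}$, the moment $\langle Z^s\rangle$ is bounded. Jensen's inequality then gives $\langle Z^{n-m}\rangle\ge\langle Z^s\rangle^{(n-m)/s}$.

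*The moment $\langle Z^{n-2}\rangle$ is bounded above.* The hazard rate $P(E)/\int_E^\infty P$ of a Gaussian is increasing. The hazard rate of $E_{\min}$ is $M-1$ times this, so beyond any energy $E_*$ it is at least $\rho(E_*)/2$. Hence

$$
\mathrm{Pro}(E_{\min}>E_*+u)\le e^{-u\rho(E_*)/2}\qquad(u\ge0).
$$

Now $\rho(E_*)\to e^{\beta_cE_*}$ as $N\to\infty$. Fixing $E_*$ with $e^{\beta_cE_*}>2(2-n)\beta$ and using $Z^{n-2}\le e^{(2-n)\beta E_{\min}}$ gives the bound.

Since $n-m$ stays in a compact subset of $(n-1,0)$, the second bound shows that $\langle Z^{n-m}(1+|\log Z|)\rangle$ is bounded. By Euler's integral, $C_1(n,m+\mathrm iy)$ and its derivative in $y$ are bounded, and $C_1(n,m)$ is bounded below. Thus $h'$ is bounded and $h(0)$ is bounded below, so $h(y)=h(0)\,(1+O(|y|))$ uniformly in $y$ and $N$. Integrating against the Gaussian gives

$$
\int Wy\,dy=O(\sigma^2),\qquad\int Wy^2\,dy=\sigma^2+O(\sigma^3).
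$$

As $\mu=m+\mathrm iy$, this is (23). ∎
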